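\documentclass[12pt, onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\arctanh}{\operatorname{arctanh}}
\newcommand{\bd}{\mathbf{d}}

\begin{document}

\title{Binary Linear Codes That Achieve the Capacity of the BSC Achieve $E_0$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Let $W$ be a binary input discrete memoryless channel (B-DMC), and let $C\subseteq\F_2^n$ be a linear code. For $\rho\geq0$, define
\begin{equation}\label{eq:E0}
E_0(\rho,C,W)=-\log\frac{1}{2^n}\sum_{v\in\F_2^n}\ \sum_{y\in\mathcal{Y}^n}\Biggl[\frac{1}{|C|}\sum_{x\in v+C}W^n(y\mid x)^{\frac{1}{1+\rho}}\Biggr]^{1+\rho}.
\end{equation}
If $W$ is symmetric, all cosets contribute equally, and \eqref{eq:E0} is Gallager's function \cite{Gallager} of $W^n$ with the input uniform on $C$. For $C=\F_2$ it is the usual function $E_0(\rho,W)$ with uniform input. Logarithms are natural and rates are in nats. We write $B_d$ for the binary symmetric channel (BSC) of capacity $d$, and $I(C,B_d)$ for the mutual information between a uniform word of $C$ and the output of $B_d^n$.

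The quantity \eqref{eq:E0} is governed by exponentially rare noise patterns, and mutual information by typical ones. The main result of this note is that, for linear codes, the second controls the first.

\begin{theorem}\label{thm:main}
For every binary linear code $C$, every B-DMC $W$, and every $\rho>0$,
\begin{equation}\label{eq:main}
E_0(\rho,C,W)\geq\rho\, I(C,B_d),\qquad\text{where}\quad d=\frac{E_0(\rho,W)}{\rho}.
\end{equation}
\end{theorem}

Equality holds for $C=\F_2^n$, so $d$ cannot be increased.

Say that linear codes $C_n$ of length $n\to\infty$ \emph{achieve the capacity of the BSC at rate} $R_1\in(0,\log2)$ if both $\frac1n\log|C_n|$ and $\frac1nI(C_n,B_{R_1})$ tend to $R_1$. By Fano's inequality and Lemma~\ref{lem:convex}, codes with limiting rate $R_1$ have this property whenever their bit error probability vanishes on every $B_d$ with $d>R_1$. Reed--Muller codes with limiting rate $R_1$ are an example \cite{RP}. So are polar codes designed for $B_{R_1}$ \cite{Arikan,AT}, where we take as information set the synthesized channels with Bhattacharyya parameter at most $n^{-2}$.

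\begin{corollary}\label{cor:limit}
Binary linear codes $C_n$ with limiting rate $R_1\in(0,\log 2)$ achieve the capacity of the BSC if and only if, for every B-DMC $W$ and every $\rho>0$,
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\frac1nE_0(\rho,C_n,W)=\min\{\rho R_1,\ E_0(\rho,W)\}.
\end{equation}
No linear codes of this rate have a larger limit.
\end{corollary}

Polar and Reed--Muller codes of positive rate have error exponent zero. Corollary~\ref{cor:limit} lets us determine how much outer redundancy they need to become as reliable as the best codes. Suppose the symmetric capacity satisfies $0<I(W)<\log2$. For $0<R<\min\{R_1,I(W)\}$, put
\begin{align*}
E_r(R)&=\max_{0\leq\rho\leq1}\bigl[E_0(\rho,W)-\rho R\bigr],\\
E(R,R_1)&=\max_{0\leq\rho\leq1}\bigl[\min\{\rho R_1,E_0(\rho,W)\}-\rho R\bigr],
\end{align*}
and let $\rho_R$ attain the first maximum. The cutoff rate is $R_0=E_0(1,W)$ and the critical rate is $R_{cr}=E_0'(1,W)$, the derivative being in $\rho$. For symmetric $W$ and $R\geq R_{cr}$, no codes have an exponent larger than $E_r(R)$ \cite{SGB}. A \emph{CRC subcode} of a linear code consists of the words whose message, read as a binary polynomial, is divisible by a fixed polynomial.

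\begin{theorem}\label{thm:exponent}
Let $W$ and $R$ be as above, and let $C_n$ achieve the capacity of the BSC at rate $R_1$.
\begin{enumerate}
\item[(a)] There are CRC subcodes of $C_n$, of rate at least $R$, whose error probability on $W$ under maximum likelihood decoding is at most $e^{-nE(R,R_1)+o(n)}$. If $W$ is not symmetric, suitable cosets of the subcodes are used. Moreover,
\begin{equation}\label{eq:threshold}
E(R,R_1)=E_r(R)\quad\text{if and only if}\quad R_1-R\geq E_r(R)/\rho_R.
\end{equation}
\item[(b)] Suppose that $W$ is symmetric, that $R\geq R_{cr}$ and $R_1\geq R_0$, and that $C_n$ are the polar or Reed--Muller codes above. Then all subsets of $C_n$ with at least $e^{nR}$ words have error probability at least $e^{-nE(R,R_1)-o(n)}$.
\end{enumerate}
\end{theorem}

In the range of part (b), $E(R,R_1)$ is therefore the exact exponent of a polar or Reed--Muller code with the best outer code, and a CRC attains it. The CRC has length proportional to $n$. We make no claim about efficient decoding.

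The starting point of this note is the inequality $E_0(\rho,W^-)+E_0(\rho,W^+)\geq2E_0(\rho,W)$ of Alsan and Telatar \cite{AlsanTelatar}. It treats the synthesized channels one at a time and does not bound $E_0$ for the resulting code. We use their representation of $E_0$ and their hyperbolic change of variables.

Two cases of \eqref{eq:main} are known. The limit $\rho\to0$ says that the BSC is the least capable symmetric channel of a given capacity, a consequence of Mrs.\ Gerber's lemma \cite{WZ,Sasoglu}. When $\rho\geq1$ and $W$ is a BSC, \eqref{eq:main} holds even with an erasure channel of capacity $d$ in place of $B_d$. This follows from Samorodnitsky's inequality \cite{Sam} for integer $\rho$, and from its extension by Abawonse, H\k{a}z{\l}a and O'Donnell \cite{AHO} for real $\rho\geq1$. See \cite{HSS,PB} for applications to codes, and \cite{Bhatt} for a recent inequality involving the Bhattacharyya parameter.

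The new range is $0<\rho<1$, which is the one that determines the exponent above the critical rate. In this range the comparison with erasures is false. Indeed, take $C=\{00,11\}$ and a BSC with small crossover probability $p$. Then $\log2-E_0(\rho,C,W)/\rho$ is at least the equivocation, which is at least $2p(1-p)\log2$, while the erasure channel of capacity $d$ leaves an equivocation of order $p^{2/(1+\rho)}$. The Shulman--Feder bound \cite{SF} also reaches $E_r$, but for codes with nearly binomial weight distribution, which Lemma~\ref{lem:local} rules out for polar and Reed--Muller codes. Our proof combines a partial form of Samorodnitsky's coordinate replacement with Gross's method \cite{Gross} of differentiating in the order of a norm.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For $z\in[0,1]$, let
\begin{equation*}
M_\rho(z)=\tfrac12(1+z)^{1+\rho}+\tfrac12(1-z)^{1+\rho},\qquad c_\rho(z)=\frac1\rho\log M_\rho(z).
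\end{equation*}
The limit $c_0(z)$ is the capacity of the BSC with crossover probability $(1-z)/2$. Each $c_\rho$ is an increasing bijection from $[0,1]$ to $[0,\log2]$. Being a R\'enyi divergence of order $1+\rho$, $c_\rho(z)$ is non-decreasing in $\rho$.

Fix a binary matrix $A$ with $n$ columns. Given $\rho\geq0$ and $\bd\in[0,\log2]^n$, let $N_1,\dots,N_n$ be independent bits with
\begin{equation*}
\Expt[(-1)^{N_j}]=\theta_j=c_\rho^{-1}(d_j).
\end{equation*}
Let $P$ be the distribution of $AN$, and let $H_\rho(\bd)$ be its R\'enyi entropy of order $1+\rho$:
\begin{equation*}
H_\rho(\bd)=-\frac1\rho\log\Sigma,\qquad\Sigma=\sum_sP(s)^{1+\rho}.
\end{equation*}
For $\rho=0$ we take the Shannon entropy. The noise depends on $\rho$ in such a way that each $N_j$ always has entropy $\log2-d_j$. We claim that, for every $A$, $\bd$ and $\rho>0$,
\begin{equation}\label{eq:claim}
H_\rho(\bd)\geq H_0(\bd).
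\end{equation}

We first deduce \eqref{eq:main}. Let $A$ be a full rank parity check matrix of $C$, let $k=\dim C$, and put
\begin{equation}\label{eq:Irho}
I_\rho(\bd)=H_\rho(\bd)+\sum_jd_j-(n-k)\log2.
\end{equation}
By Lemma~\ref{lem:basic} in the Appendix, there are i.i.d.\ random variables $D_1,\dots,D_n$ with $\Expt[e^{-\rho D_j}]=e^{-\rho d}$ for which
\begin{equation}\label{eq:average}
e^{-E_0(\rho,C,W)}=\Expt\bigl[e^{-\rho I_\rho(D_1,\dots,D_n)}\bigr]\leq\Expt\bigl[e^{-\rho I_0(D_1,\dots,D_n)}\bigr],
\end{equation}
where the inequality is \eqref{eq:claim}. Fix all arguments of $I_0$ but the $j$th. By Lemma~\ref{lem:convex}, there is $\sigma\in[0,1]$ with $I_0(\dots,D_j,\dots)\geq I_0(\dots,d,\dots)+\sigma(D_j-d)$. By Jensen's inequality,
\begin{equation*}
\Expt\bigl[e^{-\rho\sigma(D_j-d)}\bigr]\leq\Expt\bigl[e^{-\rho(D_j-d)}\bigr]^\sigma=1.
\end{equation*}
So replacing $D_j$ by $d$ does not decrease the right side of \eqref{eq:average}. After $n$ replacements it equals $e^{-\rho I(C,B_d)}$, which proves \eqref{eq:main}.

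It remains to prove \eqref{eq:claim}, which takes two steps. For $0<\rho<1$ and $0<z<1$, define
\begin{equation}\label{eq:kappa}
\kappa(\rho,z)=\frac{\tanh\bigl((1-\rho)\arctanh z\bigr)}{z}.
\end{equation}
By Lemma~\ref{lem:hyper}, $\kappa$ increases in $z$ from $1-\rho$ to $1$, and decreases in $\rho$. Set $\theta^*=0$ if $\rho\leq0.7$, and $\theta^*=1$ if $\rho\geq1$. For $0.7<\rho<1$, define $\theta^*$ by $\kappa(\rho,\theta^*)=0.3$.

\emph{Step 1: removing the biases in $(0,\theta^*)$.} Suppose $0<\theta_j<\theta^*$. Put $d^*=c_\rho(\theta^*)$ and $\lambda=d_j/d^*$, and fix the other coordinates. By Lemma~\ref{lem:one},
\begin{equation*}
H_\rho=\text{constant}-\frac1\rho\log\Expt[M_\rho(\theta_j\Delta)]
\end{equation*}
for a random variable $\Delta\in[0,1]$ whose distribution does not depend on $\theta_j$. Lemma~\ref{lem:small} and Jensen's inequality give
\begin{equation*}
\Expt[M_\rho(\theta_j\Delta)]\leq\Expt[M_\rho(\theta^*\Delta)^\lambda]\leq\Expt[M_\rho(\theta^*\Delta)]^\lambda.
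\end{equation*}
Since $M_\rho(0)=1$, this says that
\begin{equation*}
H_\rho(\dots,d_j,\dots)\geq\lambda H_\rho(\dots,d^*,\dots)+(1-\lambda)H_\rho(\dots,0,\dots).
\end{equation*}
By Lemma~\ref{lem:convex}, $H_0$ satisfies the reverse inequality. Hence \eqref{eq:claim} at $d_j$ follows from \eqref{eq:claim} at $d^*$ and at $0$. Treating the coordinates in turn, we may assume that every $\theta_j$ lies in $\{0\}\cup[\theta^*,1]$.

If $\rho\geq1$, every $\theta_j$ is now $0$ or $1$. Then $AN$ is uniform on a subspace, and \eqref{eq:claim} is an equality.

\emph{Step 2: lowering the order.} Call the given order parameter $\bar\rho<1$. Keep $\bd$ fixed and let $\rho$ vary in $(0,\bar\rho]$. The biases equal to $0$ or $1$ do not move. The others are smooth functions of $\rho$ that do not decrease as $\rho$ decreases. By Step 1 and the monotonicity of $\kappa$, they satisfy
\begin{equation}\label{eq:region}
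\kappa(\rho,\theta_j)\geq0.3\qquad\text{for all }\rho\in(0,\bar\rho].
\end{equation}
Let $F=P(AN)^\rho$, so that $\Expt[F]=\Sigma$, and write $\Ent(F)=\Expt[F\log F]-\Expt[F]\log\Expt[F]$. For functions of independent variables, $\Ent(F)\leq\sum_j\Expt[\Ent_j(F)]$, where $\Ent_j$ is taken over $N_j$ alone \cite[Ch.~4]{BLM}. With $\dot\theta_j$ denoting the derivative of $\theta_j$ in $\rho$, we get
\begin{equation}\label{eq:derivative}
-\rho^2\,\Sigma\,\frac{d}{d\rho}H_\rho(\bd)=\Ent(F)+\rho\sum_j\dot\theta_j\frac{\partial\Sigma}{\partial\theta_j}\leq\sum_j\Bigl(\Expt[\Ent_j(F)]+\rho\,\dot\theta_j\frac{\partial\Sigma}{\partial\theta_j}\Bigr).
\end{equation}
If $\theta_j=1$, then $N_j$ is constant. If $\theta_j=0$, then $F$ does not depend on $N_j$. In both cases the $j$th term vanishes. Otherwise, by Lemma~\ref{lem:one}, it is a non-negative combination of the numbers
\begin{equation}\label{eq:local}
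L(\delta)+\rho\,\dot\theta_j\,\delta M_\rho'(\theta_j\delta),\qquad\delta\in[0,1],
\end{equation}
where $L$ is given by \eqref{eq:L} with $\theta=\theta_j$.

Apply the same computation to the single bit $N_j$, with $A=(1)$. There $H_\rho$ is constant, \eqref{eq:derivative} is an equality, and only $\delta=1$ occurs. Thus \eqref{eq:local} is zero at $\delta=1$. By \eqref{eq:region} and Lemma~\ref{lem:large}, the ratio $L(\delta)/\bigl(\delta M'_\rho(\theta_j\delta)\bigr)$ is non-decreasing, so \eqref{eq:local} is non-positive for every $\delta$.

Therefore $H_\rho(\bd)$ is non-decreasing on $(0,\bar\rho]$. It tends to $H_0(\bd)$ as $\rho\to0$, and \eqref{eq:claim} follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:limit}]
In \eqref{eq:E0}, the inequality $(\sum a_x)^{1+\rho}\geq\sum a_x^{1+\rho}$ gives $E_0(\rho,C,W)\leq\rho\log|C|$. Jensen's inequality in $v$ gives $E_0(\rho,C,W)\leq nE_0(\rho,W)$. This proves the upper bound.

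By Lemma~\ref{lem:convex}, $\frac1nI(C_n,B_d)$ is non-decreasing and $1$-Lipschitz in $d$. If the codes achieve capacity, its lower limit is therefore at least $\min\{R_1,d\}$, and Theorem~\ref{thm:main} gives \eqref{eq:limit}.

For the converse, take $W=B_{R_1}$ in \eqref{eq:limit}, use $E_0(\rho,C_n,B_{R_1})\leq\rho I(C_n,B_{R_1})$ \cite[Thm.~5.6.3]{Gallager}, and let $\rho\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exponent}]
The function $E_0(\cdot,W)$ is analytic and concave, with slope $I(W)>0$ at zero. It is non-negative, and it is bounded above by $-\log\sum_y\sqrt{W(y\mid0)W(y\mid1)}<\infty$. So it is strictly concave and strictly increasing. In particular, $\rho_R$ is positive and unique. Hence $E(R,R_1)=E_r(R)$ exactly when $\rho_RR_1\geq E_0(\rho_R,W)$, which is \eqref{eq:threshold}.

(a) Let $k=\dim C_n$ and $\ell=k-\lceil nR/\log2\rceil$. Choose the CRC polynomial uniformly among the irreducible polynomials of degree $\ell$. There are at least $2^{\ell-1}/\ell$ of them, and a non-zero message is divisible by at most $k/\ell$ of them. So each non-zero word of $C_n$ lies in the subcode $C'$ with probability at most $2k2^{-\ell}$.

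Send a uniform $X\in\F_2^n$, and give the decoder the output $Y$ and the coset $X+C'$. Let $G$ count the words $c\in C_n$ with $W^n(Y\mid X+c)\geq W^n(Y\mid X)$. Then
\begin{equation*}
G\leq\sum_{c\in C_n}\Bigl(\frac{W^n(Y\mid X+c)}{W^n(Y\mid X)}\Bigr)^{\frac1{1+\rho}},\qquad\text{so}\qquad\Expt[G^\rho]\leq2^{\rho k}e^{-E_0(\rho,C_n,W)}.
\end{equation*}
For $0<\rho\leq1$, the error probability averaged over the polynomial and the coset is at most
\begin{equation*}
\Expt\bigl[\min\{1,2k2^{-\ell}G\}\bigr]\leq2k\,2^{\rho(k-\ell)}e^{-E_0(\rho,C_n,W)}.
\end{equation*}
Some polynomial and coset do at least as well as the average, and for symmetric $W$ all cosets are equivalent. Now apply \eqref{eq:limit} with the best $\rho$.

(b) Let $E_{sp}(R')=\sup_{\rho\geq0}[E_0(\rho,W)-\rho R']$, which is finite and continuous for $R'>0$. For symmetric $W$, the sphere packing bound \cite{SGB} states that codes of length $m\to\infty$ with at least $e^{m(R'-o(1))}$ words have error probability at least $e^{-m(E_{sp}(R')+o(1))}$.

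If $R_1\geq E_0(\rho_R,W)/\rho_R$, then $E(R,R_1)=E_r(R)=E_{sp}(R)$ and we are done. Otherwise, since $R_1\geq R_0$, there is $\rho_1\in(\rho_R,1]$ with $E_0(\rho_1,W)=\rho_1R_1$. Put
\begin{equation*}
R'=E_0'(\rho_1,W),\qquad \beta=\frac{R_1-R}{R_1-R'}.
\end{equation*}
Then $0<R'\leq E_0'(\rho_R,W)=R$, so $\beta\in(0,1]$. Also $E_{sp}(R')=\rho_1(R_1-R')$.

Let $C'\subseteq C_n$ have at least $e^{nR}$ words and average error probability $P_e$. At least half of its words have error probability at most $2P_e$. Take the sets $J_n$ of Lemma~\ref{lem:local} for this $\beta$. Some coset of $C_n(J_n)$ contains at least
\begin{equation*}
\frac{|C'|\,|C_n(J_n)|}{2|C_n|}\geq e^{n(R+\beta R_1-R_1)-o(n)}=e^{n\beta R'-o(n)}
\end{equation*}
of those words. They agree outside $J_n$, so their restrictions to $J_n$ form a code of length $\beta n+o(n)$ with error probability at most $2P_e$. The sphere packing bound gives
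\begin{equation*}
-\frac1n\log P_e\leq\beta E_{sp}(R')+o(1)=\rho_1(R_1-R)+o(1)\leq E(R,R_1)+o(1),
\end{equation*}
as required.
\end{IEEEproof}

Inequality \eqref{eq:claim} also gives the analogue of Theorem~\ref{thm:main} for a quantum channel with two pure output states of overlap $\theta$. Let $A$ be a full rank generator matrix of $C$. The normalized Gram matrix of the codeword states has entries $\theta^{|x+x'|}/|C|$, where $|\cdot|$ is the Hamming weight, and its eigenvalues are the probabilities $P(s)$. The function $E_0$ of Burnashev and Holevo \cite{BH} for the code is thus $-\log\Sigma$, and the Holevo information is the Shannon entropy of $P$. So $E_0/\rho$ of the code is at least its Holevo information on the pure-state channel whose capacity equals the single-letter value of $E_0/\rho$. This argument does not cover mixed states.

\section*{Appendix}

\begin{lemma}\label{lem:basic}
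Let $I_\rho$ be given by \eqref{eq:Irho}. Then $I(C,B_d)=I_0(d,\dots,d)$. Moreover, for every B-DMC $W$ and $\rho>0$ there are i.i.d.\ random variables $D_j\in[0,\log2]$ such that
\begin{equation*}
e^{-E_0(\rho,W)}=\Expt[e^{-\rho D_j}],\qquad e^{-E_0(\rho,C,W)}=\Expt\bigl[e^{-\rho I_\rho(D_1,\dots,D_n)}\bigr].
\end{equation*}
\end{lemma}
\begin{IEEEproof}
The output of $B_d^n$ is uniform on each coset of $C$, so its entropy is $k\log2+H_0(d,\dots,d)$. Subtracting the noise entropy $n(\log2-d)$ gives the first statement.

As in \cite[Lemma~1]{AlsanTelatar}, let $q(y)=\frac12W(y\mid0)+\frac12W(y\mid1)$, and write $W(y\mid x)=q(y)\bigl(1+(-1)^{x+\hat x(y)}Z(y)\bigr)$, where $\hat x(y)$ is a likeliest input and $Z(y)\in[0,1]$. Define $\theta(y)\in[0,1]$ and $g(y)>0$ by
\begin{equation*}
1\pm Z(y)=g(y)\,(1\pm\theta(y))^{1+\rho}.
\end{equation*}
Adding the two equations shows that $g(y)=e^{-\rho D(y)}$, with $D(y)=c_\rho(\theta(y))$. If $P$ is formed with the biases $\theta(y_1),\dots,\theta(y_n)$, then
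\begin{equation*}
\frac1{|C|}\sum_{x\in v+C}W^n(y\mid x)^{\frac1{1+\rho}}=2^{n-k}P\bigl(A(v+\hat x(y))\bigr)\prod_j\bigl(q(y_j)g(y_j)\bigr)^{\frac1{1+\rho}}.
\end{equation*}
Raising this to the power $1+\rho$ and averaging over $v$ gives $e^{-\rho I_\rho(D(y_1),\dots,D(y_n))}\prod_jq(y_j)$. Summing over $y$ proves the second identity, with $D_j=D(Y_j)$ and the $Y_j$ independent with distribution $q$. The first identity is the case $C=\F_2$.
\end{IEEEproof}

\begin{lemma}\label{lem:one}
Fix $j$ and all biases other than $\theta=\theta_j$. There are a distribution $\bar P$ and numbers $\Delta(s)\in[0,1]$, neither depending on $\theta$, such that
\begin{equation*}
\Sigma=\sum_s\bar P(s)^{1+\rho}M_\rho(\theta\Delta(s)),\qquad\Expt[\Ent_j(F)]=\sum_s\bar P(s)^{1+\rho}L(\Delta(s)).
\end{equation*}
Here, for a random sign $\xi$ with mean $\theta$,
\begin{equation}\label{eq:L}
L(\delta)=\frac{1+\delta}2\Ent\bigl((1+\xi\theta\delta)^\rho\bigr)+\frac{1-\delta}2\Ent\bigl((1-\xi\theta\delta)^\rho\bigr).
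\end{equation}
The Shannon entropy of $P$ equals that of $\bar P$ minus $\sum_s\bar P(s)c_0(\theta\Delta(s))$.
\end{lemma}
\begin{IEEEproof}
Let $a_1,\dots,a_n$ be the columns of $A$, and let $P^0$ be the distribution of $\sum_{i\neq j}N_ia_i$. Put $\bar P(s)=\frac12P^0(s)+\frac12P^0(s+a_j)$, and write $P^0(s)=\bar P(s)(1+\delta(s))$, with $\delta(s)=0$ when $\bar P(s)=0$. Then
\begin{equation*}
P(s)=\bar P(s)(1+\theta\delta(s)),\qquad\bar P(s+a_j)=\bar P(s),\qquad\delta(s+a_j)=-\delta(s).
\end{equation*}
When $\sum_{i\neq j}N_ia_i=s$, we have $F=\bar P(s)^\rho(1+\xi\theta\delta(s))^\rho$ with $\xi=(-1)^{N_j}$. Since $\Ent$ is homogeneous of degree one, all three formulas follow by averaging the terms $s$ and $s+a_j$ and setting $\Delta=|\delta|$.
\end{IEEEproof}

\begin{lemma}\label{lem:convex}
The functions $H_0$ and $I_0$ are convex in each coordinate. In each coordinate, $I_0$ is also non-decreasing and $1$-Lipschitz.
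\end{lemma}
\begin{IEEEproof}
Mrs.\ Gerber's lemma \cite{WZ} states, in our notation, that $\psi_\delta(d)=c_0\bigl(\delta\,c_0^{-1}(d)\bigr)$ is concave in $d$ for each $\delta\in[0,1]$. This function is non-decreasing and satisfies $0\leq\psi_\delta(d)\leq d$, so its slopes lie in $[0,1]$. By Lemma~\ref{lem:one}, $H_0$ is, as a function of $d_j$, a constant minus an average of the functions $\psi_\delta$.
\end{IEEEproof}

The next three lemmas share the following notation. For $z=\tanh a\in(0,1)$, let
\begin{equation*}
w=\tanh(\rho a),\qquad\nu=zw,\qquad\epsilon=\frac zw\frac{dw}{dz}=\frac{\rho\sinh(2a)}{\sinh(2\rho a)}=\rho\,\frac{z(1-w^2)}{w(1-z^2)}.
\end{equation*}
There is $b>0$ with $(1\pm z)^\rho=b(1\pm w)$. Consequently,
\begin{equation}\label{eq:M}
M_\rho(z)=b(1+\nu),\qquad M_\rho'(z)=(1+\rho)bw.
\end{equation}
When $\rho<1$, we also write $\kappa=\kappa(\rho,z)$, as in \eqref{eq:kappa}, and $\mu=\rho/(1-\kappa)$.

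\begin{lemma}\label{lem:hyper}
Let $0<\rho<1$. Then $\kappa$ increases in $z$ from $1-\rho$ to $1$ and decreases in $\rho$, while $\kappa^2(1-z^2)$ decreases in $z$. Furthermore,
\begin{gather}
\frac wz=1-\kappa+\kappa\nu,\qquad\epsilon=\mu(1+\kappa\nu),\qquad\epsilon(1-\nu)=\mu(1-w^2),\label{eq:ids}\\
\frac{w^2}{1-w^2}\leq\frac{z^2}{1-z^2}\cdot\frac{1-\kappa}{1+\kappa},\label{eq:wbound}\\
\mu\geq1+\frac{\kappa(1+\kappa)}3z^2,\qquad1\leq\epsilon\leq1+\frac{2\kappa}{1-\kappa}\nu.\label{eq:bounds}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Let $\eta=1-\rho$, so that $\kappa=\tanh(\eta a)/\tanh a$. This increases in $\eta$. It increases in $a$ because
\begin{equation}\label{eq:sinh}
\sinh(2\eta a)<\eta\sinh(2a).
\end{equation}
Also, $\kappa\sqrt{1-z^2}$ is the product of the decreasing functions $\tanh(\eta a)/a$ and $a/\sinh a$.

The subtraction formula for $\tanh$ gives $w=z(1-\kappa)/(1-\kappa z^2)$. Hence
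\begin{equation*}
1-\nu=\frac{1-z^2}{1-\kappa z^2},\qquad1+\kappa\nu=\frac{1-\kappa^2z^2}{1-\kappa z^2},\qquad1-w^2=(1-\nu)(1+\kappa\nu),
\end{equation*}
and \eqref{eq:ids} follows. We also obtain
\begin{equation*}
\frac{w^2}{1-w^2}=\frac{z^2(1-\kappa)^2}{(1-z^2)(1-\kappa^2z^2)},
\end{equation*}
which implies \eqref{eq:wbound}.

Since $\rho a=\arctanh z-\arctanh(\kappa z)$,
\begin{equation*}
\mu a=\sum_{l\geq0}\frac{z^{2l+1}}{2l+1}\bigl(1+\kappa+\dots+\kappa^{2l}\bigr)\geq a+\kappa(1+\kappa)(a-z).
\end{equation*}
Comparing power series shows that $a-z\geq z^2a/3$. This proves the bound on $\mu$, and with it $\epsilon\geq1$. Finally, \eqref{eq:sinh} reads
\begin{equation*}
\eta>\kappa\,\frac{1-z^2}{1-\kappa^2z^2}=\kappa\,\frac{1-\nu}{1+\kappa\nu}.
\end{equation*}
Thus $\rho(1+\kappa\nu)\leq1-\kappa+2\kappa\nu$, which is the upper bound on $\epsilon$.
\end{IEEEproof}

\begin{lemma}\label{lem:small}
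Let $\rho>0.7$ and $0<\theta<\theta^*$, and put $\lambda=c_\rho(\theta)/c_\rho(\theta^*)$. Then $M_\rho(\theta\delta)\leq M_\rho(\theta^*\delta)^\lambda$ for every $\delta\in[0,1]$.
\end{lemma}
\begin{IEEEproof}
Let $f=\log M_\rho$ and $u(z)=zf'(z)/f(z)$. It is enough to show that $u$ is non-increasing on $(0,\theta^*)$. Indeed, for $\delta>0$ this gives
\begin{equation*}
\log\frac{f(\theta^*\delta)}{f(\theta\delta)}=\int_\theta^{\theta^*}u(z\delta)\frac{dz}z\geq\int_\theta^{\theta^*}u(z)\frac{dz}z=\log\frac1\lambda.
\end{equation*}
By \eqref{eq:M}, $zf'=(1+\rho)\nu/(1+\nu)$. Also $z\nu'=(1+\epsilon)\nu$. Therefore
\begin{equation*}
\frac{zu'}{u}=\frac1{1+\nu}\Bigl(1+\epsilon-\frac{(1+\rho)\nu}f\Bigr),\qquad\frac{df}{d\nu}=\frac{1+\rho}{(1+\nu)(1+\epsilon)},
\end{equation*}
and we must prove
\begin{equation}\label{eq:need}
(1+\epsilon)f\leq(1+\rho)\nu.
\end{equation}

If $\rho\geq1$, then $\epsilon$ is non-increasing in $a$, because $x\coth x$ increases. Integrating $df/d\nu$ from zero gives \eqref{eq:need}.

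If $\rho<1$ and $z\leq\theta^*$, then $\kappa\leq0.3$, and \eqref{eq:bounds} gives $1\leq\epsilon\leq1+6\nu/7$. Integrating $df/d\nu$ now gives $f\leq\frac{1+\rho}2\log(1+\nu)$. So \eqref{eq:need} follows from
\begin{equation*}
\frac\nu{1+3\nu/7}-\log(1+\nu)\geq0,\qquad0\leq\nu\leq1.
\end{equation*}
The left side is $0$ at $\nu=0$ and $0.7-\log2>0$ at $\nu=1$. Its derivative has the sign of $7\nu-9\nu^2$, so it first increases and then decreases. It is therefore non-negative.
\end{IEEEproof}

\begin{lemma}\label{lem:large}
Let $0<\rho<1$ and $0<\theta<1$, with $\kappa(\rho,\theta)\geq0.3$. Then $L(\delta)/\bigl(\delta M_\rho'(\theta\delta)\bigr)$ is non-decreasing in $\delta\in(0,1]$.
\end{lemma}
\begin{IEEEproof}
Take $z=\theta\delta$, so that $(1\pm\xi z)^\rho=b(1\pm\xi w)$. Insert the expansion
\begin{equation*}
(1+x)\log(1+x)=x+\sum_{i\geq2}\frac{(-x)^i}{i(i-1)}
\end{equation*}
in \eqref{eq:L}. The even moments of $\xi$ equal $1$ and the odd ones equal $\theta$, so
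\begin{equation*}
L(\delta)=b\sum_{l\geq1}\frac{1-\theta^{2l}}{2l}\Bigl(\frac{w^{2l}}{2l-1}-\frac{zw^{2l+1}}{2l+1}\Bigr).
\end{equation*}
By \eqref{eq:M}, the ratio in the lemma is $\theta T(z)/(1+\rho)$, where
\begin{equation*}
T(z)=\sum_{l\geq1}\frac{1-\theta^{2l}}{2l}\Bigl(\frac{w^{2l-1}}{(2l-1)z}-\frac{w^{2l}}{2l+1}\Bigr).
\end{equation*}
We show that $T'(z)\geq0$ for $0<z\leq\theta$. Using $zw'=\epsilon w$ and $(1-\theta^{2l})/l=\int_{\theta^2}^1t^{l-1}dt$, we find
\begin{align*}
\frac{2z^2}wT'(z)&=\int_{\theta^2}^1\sum_{l\geq1}(tw^2)^{l-1}\Bigl(\epsilon(1-\nu)+\frac{\epsilon\nu}{2l+1}-\frac1{2l-1}\Bigr)dt\\
&=\int_{\theta^2}^1\Biggl(\frac{\epsilon(1-\nu)}{1-tw^2}-1+(\epsilon\nu-tw^2)\sum_{l\geq1}\frac{(tw^2)^{l-1}}{2l+1}\Biggr)dt.
\end{align*}
Since $\epsilon\geq1$ and $z\geq w$, we have $\epsilon\nu\geq tw^2$. So we get a lower bound by replacing the last sum with its first term $1/3$. The integrand is then convex in $t$, and it suffices to prove that it is non-negative at the midpoint $t=(1+\theta^2)/2$.

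Put
\begin{equation*}
\Theta=\frac{1-\theta^2}2\cdot\frac{w^2}{1-w^2},\qquad V=\epsilon\nu-w^2.
\end{equation*}
By \eqref{eq:ids}, the value at the midpoint is
\begin{equation*}
\frac\mu{1+\Theta}-1+\frac{V+\Theta(1-w^2)}3.
\end{equation*}
Multiply by $3(1+\Theta)$ and drop the non-negative term $\Theta^2(1-w^2)$. It remains to show that
\begin{equation}\label{eq:goal}
3(\mu-1)+V\geq\Theta\,(2+w^2-V).
\end{equation}

By \eqref{eq:ids},
\begin{equation*}
V=\nu\bigl[\kappa+(\mu-1)(1+\kappa\nu)\bigr]\geq\nu(\kappa+\mu-1).
\end{equation*}
Combining this with \eqref{eq:bounds}, with $\nu=z^2(1-\kappa+\kappa\nu)$ and with $w^2\leq\nu$, we get
\begin{equation}\label{eq:sides}
3(\mu-1)+V\geq\kappa z^2\Bigl(2+\frac{1+4\kappa}3\nu\Bigr),\qquad2+w^2-V\leq2+(1-\kappa)\nu.
\end{equation}
Since $z\leq\theta$, since $\kappa^2(1-z^2)$ decreases in $z$, and since $\kappa(\rho,\theta)\geq0.3$,
\begin{equation*}
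\frac{1-\theta^2}{1-z^2}\leq\min\Bigl\{1,\frac{\kappa^2}{0.09}\Bigr\}.
\end{equation*}
Together with \eqref{eq:wbound}, this yields
\begin{equation}\label{eq:Theta}
\Theta\leq\gamma(\kappa)\,\kappa z^2,\qquad\gamma(\kappa)=\min\Bigl\{1,\frac{\kappa^2}{0.09}\Bigr\}\frac{1-\kappa}{2\kappa(1+\kappa)}.
\end{equation}
By \eqref{eq:sides} and \eqref{eq:Theta}, inequality \eqref{eq:goal} follows from
\begin{equation}\label{eq:affine}
2+\frac{1+4\kappa}3\nu\geq\gamma(\kappa)\bigl(2+(1-\kappa)\nu\bigr),\qquad0\leq\nu\leq1.
\end{equation}

The function $\gamma$ increases on $(0,0.3]$ and decreases on $[0.3,1)$. Its values at $0.2$ and $0.3$ are $20/27$ and $35/39<0.9$. Thus \eqref{eq:affine} holds at $\nu=0$. At $\nu=1$ it reads $(7+4\kappa)/3\geq\gamma(\kappa)(3-\kappa)$. For $\kappa\leq0.2$, the left side is at least $7/3$ and the right side is at most $20/9$. For $\kappa\geq0.2$, the left side is at least $2.6$ and the right side is at most $2.52$. Both sides of \eqref{eq:affine} are affine in $\nu$, so it holds on all of $[0,1]$.
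\end{IEEEproof}

\begin{lemma}\label{lem:local}
Let $C_n$ be Reed--Muller codes with limiting rate $R_1\in(0,\log2)$, or the polar codes designed for $B_{R_1}$. Write $C_n(J)$ for the subcode of words that vanish outside $J$. For every $\beta\in(0,1]$ there are sets $J_n$ with
\begin{equation*}
|J_n|=\beta n+o(n),\qquad\log|C_n(J_n)|\geq\beta R_1n-o(n).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $n=2^m$. In both cases we fix an integer $t$, let $m\to\infty$, and finally let $t$ grow sufficiently slowly with $m$.

For the Reed--Muller code $RM(r,m)$, split the coordinates into $2^t$ subcubes by fixing $t$ variables. The indicator of a subcube has degree $t$, so each subcube supports a copy of $RM(r-t,m-t)$. By the binomial formula for the dimension, the rate of this code differs from that of $RM(r,m)$ by $O(t/\sqrt m)$. Take $J_n$ to be a union of $\lceil\beta2^t\rceil$ subcubes.

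For the polar code, the recursive construction \cite{Arikan} splits the coordinates into $n/2^t$ blocks, each of which is the polar transform of $2^t$ inputs. The $i$th inputs of the blocks range, independently for each $i$, over a linear code $C^{(i)}$ of length $n/2^t$. This is the polar code, with threshold $n^{-2}$, for the $i$th channel $B^{(i)}$ synthesized from $B_{R_1}$ in $t$ steps. By \cite{AT}, its dimension divided by its length tends to $\iota_i=I(B^{(i)})/\log2$.

Take $J_n$ to be a union of $\lceil\beta n/2^t\rceil$ blocks. Vanishing on the other blocks imposes at most $(1-\beta)n/2^t$ linear constraints on each $C^{(i)}$. Hence
\begin{equation*}
\frac1n\dim C_n(J_n)\geq\frac1{2^t}\sum_i\max\{0,\iota_i-1+\beta\}-o(1).
\end{equation*}
As $t\to\infty$, the empirical distribution of the $\iota_i$ converges to the distribution on $\{0,1\}$ with mean $R_1/\log2$ \cite{Arikan}. The average above therefore tends to $\beta R_1/\log2$.
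\end{IEEEproof}

\end{document}
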